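# HOW MANY REFITS REPLACE A MARGIN CONDITION?

Claude

*Autonomous unpublished manuscript*

*Abstract.* Van de Geer bounded the excess risk by comparing the empirical risk minimizers of two independent samples, assuming that the margin behavior is known. We determine the cost of dropping this assumption. The losses lie in $[0,1]$, the model is accessed through $M$ refits with nonnegative weights, and the bound must hold with probability $1-e^{-t}$, $t\ge2$, for every model and distribution. If $M<t/\log 2$, its worst-case expected size is at least of order $n^{-1/2}$. If $t/\log2\le M\le e^t$, the best worst-case expected size, over models with at most $e^d$ elements and margin exponent $\kappa$, is of order
$$\Big(\frac{d\,t}{n\log(16M/t)}\Big)^{\kappa/(2\kappa-1)},$$
provided that $d\ge200\log(8M)$ and that this rate is at most $\sqrt{t/n}$. The lower bound uses losses with three values. For zero–one loss, $O(\log\log n)$ refits give the rate that is available when the margin is known.

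**1. Introduction.** In her discussion [18] of Koltchinskii's paper [11], van de Geer proposes data splitting as a simple alternative to local Rademacher complexities. Two independent samples, with empirical measures $P_n$ and $P_n'$, give empirical risk minimizers $\hat f$ and $\hat f'$, and one computes
$$\hat\beta=P_n(\hat f'-\hat f)+P_n'(\hat f-\hat f').$$
Her Lemma 5 turns $\hat\beta$ into an upper confidence bound for the excess risk, by adding a term which involves the conjugate of the margin function. As she points out, this function is often unknown, for example in classification.

This suggests a question. Can knowledge of the margin be replaced by further refits, and how many are needed? For model selection alone, hold-out is known to adapt to the margin [3]. Our concern is the confidence bound itself.

Section 2 gives a bound which is valid without any margin condition. Section 3 shows that it makes the best use of its refits, up to universal constants, in the range stated in Theorem 1 below. Section 4 shows that classification is an exception, in which very few refits suffice.

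We use the notation of [18]. Let $X_1,\ldots,X_n$ be i.i.d. with distribution $P$ on $S$, and let $\mathcal F$ be a class of loss functions. Write
$$\bar f:=\arg\min_{f\in\mathcal F}Pf,\qquad \mathcal E(f):=P(f-\bar f),\qquad \sigma^2(f):=Pf^2-(Pf)^2 .$$
For $I\subset\{1,\ldots,n\}$, let $P_I$ be the empirical measure of $\{X_i:i\in I\}$, and let $\hat f_I$ minimize $P_If$ over $\mathcal F$. We assume that minimizers exist and that all procedures are measurable. The function to be assessed is a fixed $f_0\in\mathcal F$. One may think of $f_0=\hat f'$, conditionally on the other sample. The following is assumed throughout.

CONDITION B. *Every $f\in\mathcal F$ takes its values in $[0,1]$.*

A *refit* consists of choosing weights $w\in[0,\infty)^n$ and receiving a minimizer of $\sum_iw_if(X_i)$ over $\mathcal F$. This covers data splitting, subsampling and the bootstrap. A *rule with $M$ refits* sees $f_0$ and the sample, makes $M\ge1$ refits, and returns a number $\hat B\ge0$. It may randomize, it may choose the weights in the light of earlier answers, and it sees each answer as a function on all of $S$. It has no other access to $\mathcal F$. The rule is *valid at level $t$* if
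$$\mathbf P(\mathcal E(f_0)>\hat B)\le e^{-t}$$
for all $P$, $\mathcal F$ and $f_0$, however ties are broken.

Validity thus involves no margin condition. We measure the size of $\hat B$ on models which do satisfy one. Let $d\ge1$, $\kappa\ge1$ and $\rho:=\kappa/(2\kappa-1)$.

CONDITION C. *We have $\log|\mathcal F|\le d$, and $\mathcal E(f)\ge\frac12\sigma^{2\kappa}(f-\bar f)$ for all $f\in\mathcal F$.*

If Condition C is known to hold, the proof of Lemma 5 in [18] yields a bound $2P_n(f_0-\hat f)+O((t/n)^\rho)$. It uses one refit. When $f_0=\bar f$, its expectation is at most of order
$$\Big(\frac{d+t}{n}\Big)^{\rho}\tag{1}$$
(see Lemma 2). The corresponding quantity without this knowledge is
$$R_M:=\inf\,\sup\,\mathbf E\hat B .$$
Here the infimum is over rules with $M$ refits that are valid at level $t$. The supremum is over all $(P,\mathcal F)$ satisfying Condition C, with $f_0=\bar f$.

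THEOREM 1. *Let $t\ge2$.*

(i) *If $M<t/\log2$, then $R_M\ge c/\sqrt n$ for all $n\ge t$, where $c>0$ depends only on $M$ and $t$.*

(ii) *Let $t/\log2\le M\le e^t$ and $L:=\log(16M/t)$. Suppose that $d\ge200\log(8M)$ and $n\ge t(d/L)^{2\kappa}$. Then*
$$\frac1{4800}\Big(\frac{dt}{nL}\Big)^{\rho}\le R_M\le4000\Big(\frac{dt}{nL}\Big)^{\rho}.$$
*The upper bound is achieved by a rule that does not depend on $d$ or $\kappa$. For general $f_0$, this rule satisfies the same bound with $2\mathcal E(f_0)$ added.*

The condition on $n$ says exactly that the rate in (ii) is at most $\sqrt{t/n}$. This is the range of interest, because $P_n(f_0-\hat f)+\sqrt{2t/n}$ is always valid by Hoeffding's inequality. The constants have not been optimized.

In terms of the error probability $\delta=e^{-t}$, rates faster than $n^{-1/2}$ become possible at exactly $\lceil\log_2(1/\delta)\rceil$ refits. At that point $\log(1/\delta)$ multiplies the complexity $d$, whereas in (1) it is added to it. For $d\ge500t$ and large $n$, recovering (1) up to a constant factor takes $\delta^{-\Theta(1)}$ refits. Lemma 7 shows that this remains so if negative weights are allowed.

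Let us compare this with earlier work. The local Rademacher bounds of [11] adapt to the margin. They use the empirical diameter of a set of near-minimizers, which a refit does not provide. The bounds of Krishnamurthy et al. [12] maximize a pointwise confidence bound over the class or over localized subclasses. In stochastic programming, the statistic $P_I(f_0-\hat f_I)$ is averaged over batches by Mak, Morton and Wood [15], and overlapping subsamples are used by Lam and Qian [14], in both cases with asymptotic guarantees. Guigues, Juditsky and Nemirovski [6] give finite-sample bounds of width $n^{-1/2}$ for convex problems. Wild refitting [19, 10] perturbs the responses in regression, which is a different kind of access to the model. Lower bounds for algorithms with access to a minimization oracle are known for other tasks [9, 16]. We know of no earlier result giving the trade-off in Theorem 1.

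We need two elementary lemmas. The first says that a median lies close to the mean, whatever the variance. It takes the place of Bernstein's inequality in [18], and it is used in the lower bound as well.

LEMMA 1. *Let $Y_1,\ldots,Y_k$ be independent and centered, with $\mathbf E|Y_i|^3\le b\,\mathbf EY_i^2<\infty$. Then $\mathbf P(\sum_iY_i\ge-2b)\ge1/2$.*

PROOF. Let $s^2$ be the variance of the sum. We may assume $s>0$. If $s\le2b$, Cantelli's inequality gives $\mathbf P(\sum_i Y_i<-2b)\le s^2/(s^2+4b^2)\le1/2$.

Let $s>2b$. By the Berry–Esseen inequality [17], the distribution function of $\sum_iY_i/s$ differs from the standard normal one, $\Phi$, by at most $0.56\sum_i\mathbf E|Y_i|^3/s^3\le0.56\,b/s$. By concavity, $\Phi(y)\ge\frac12+0.34y$ on $[0,1]$. So the probability is at least $\Phi(2b/s)-0.56\,b/s\ge1/2$. □

The second lemma is the usual bound for a finite class under a margin condition.

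LEMMA 2. *Suppose Condition C. Let $\mathcal I$ be a family of at most $M$ index sets of size $m$, and let $d+\log M\le D\le m$. Put $z:=(D/m)^\rho$ and $\lambda:=z^{1-1/\kappa}/12$. Then $D/(\lambda m)=12z$, and for $0\le\eta\le\lambda/2$,*
$$\mathbf E\max_{I\in\mathcal I,\,f\in\mathcal F}P_I\big[(f_0-f)+\eta(f_0-f)^2\big]\le2\mathcal E(f_0)+14z .$$

PROOF. The identity follows from $D/m=z^{2-1/\kappa}$. Since $\mathcal E(f)\le 1$,
$$P(f-\bar f)^2\le(2\mathcal E(f))^{1/\kappa}+\mathcal E(f)^2\le3\mathcal E(f)^{1/\kappa}\le3z^{1/\kappa-1}(\mathcal E(f)+z).$$
So $g:=f_0-f$ satisfies $2\lambda Pg^2\le\mathcal E(f_0)+\mathcal E(f)+2z$. Let $y:=g+\eta g^2$. Then $y^2\le\frac32g^2$, and hence
$$Py+\lambda Py^2\le Pg+2\lambda Pg^2\le2\mathcal E(f_0)+2z .$$
As $e^x\le1+x+x^2$ for $x\le1$, we have $\mathbf E\exp[\lambda m(P_Iy-Py-\lambda Py^2)]\le1$. There are at most $e^D$ pairs $(I,f)$. By Jensen's inequality, the expected maximum of $P_Iy-Py-\lambda Py^2$ is therefore at most $D/(\lambda m)=12z$. □

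**2. Refitting on unions of blocks.** Taking the extreme of several subsample statistics as a confidence limit goes back to Hartigan [8]. With disjoint blocks it is the principle behind the HulC [13]. We use unions of blocks, so that additional refits allow larger subsamples.

Let $t>0$ and $T:=\lceil t/\log2\rceil$, and suppose that $M\ge T$ and $n\ge10T$. Define
$$h:=\min\{T,\,1+\lfloor\log_{32}(M/T)\rfloor\},\qquad J:=\lceil T/h\rceil,\qquad \ell:=\Big\lfloor\frac n{J(5h-4)}\Big\rfloor .$$
Since $J(5h-4)\le10T$, we have $\ell\ge n/(20T)$.

Form $J$ groups of $5h-4$ blocks each, where the blocks are disjoint sets of $\ell$ indices. Let $\mathcal I$ consist of all unions of $h$ blocks from the same group, and put
$$\hat B:=\max_{I\in\mathcal I}P_I(f_0-\hat f_I)+\frac4\ell .\tag{2}$$
The number of refits is $J\binom{5h-4}h\le T\,2^{5h-5}\le M$.

LEMMA 3. *The rule (2) is valid at level $t$. Under Condition C,*
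$$\mathbf E\hat B\le2\mathcal E(f_0)+14\Big(\frac{d+\log M}{h\ell}\Big)^\rho+\frac4\ell .$$

PROOF. Call a block good if the average of $f_0-\bar f$ over it is at least $\mathcal E(f_0)-4/\ell$. The blocks are independent. By Lemma 1 with $b=2$, each is good with probability at least $1/2$.

If some group has $h$ good blocks, their union $I$ satisfies
$$P_I(f_0-\hat f_I)\ge P_I(f_0-\bar f)\ge\mathcal E(f_0)-4/\ell,$$
so that $\hat B\ge\mathcal E(f_0)$.

Let $Z$ be the number of good blocks in a given group. Then $\mathbf P(Z<h)\le2^{-h}$. For $h=1$ this is clear, and for $h\ge2$,
$$\mathbf P(Z\le h-1)\le4^{h-1}\mathbf E4^{-Z}\le4^{h-1}\Big(\frac58\Big)^{5h-4}\le\frac58\Big(\frac25\Big)^{h-1}\le2^{-h}.$$
Hence $\mathbf P(\mathcal E(f_0)>\hat B)\le2^{-hJ}\le e^{-t}$.

The bound for $\mathbf E\hat B$ follows from Lemma 2 with $m=h\ell$, $D=d+\log M$ and $\eta=0$. If $D>m$, it is trivial. □

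For $M=1$ and $t=\log 2$, the lemma shows that $\mathcal E(\hat f')\le\hat\beta+4/n$ with probability at least $1/2$, without any margin condition.

The proof of validity involves only the single function $g=f_0-\bar f$. It therefore extends to unbounded losses with $P|g-Pg|^3\le b\,\sigma^2(g)<\infty$, when $4/\ell$ is replaced by $2b/\ell$. For an infinite class, the size of (2) can be bounded through
$$P_I(f_0-\hat f_I)=P_Ig+P_I(\bar f-\hat f_I).$$
The last term is the empirical excess risk at sample size $h\ell$, which is studied in [11].

**3. Lower bounds.** We add to the model a function which is better than all the others, but which no refit returns. The idea of hiding a distant point from linear optimization queries comes from oracle lower bounds for the diameter of a convex body [4]. Here it must be combined with a large deviation of the sample, and the functions that do the hiding must satisfy Condition C.

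In this section, $P$ is uniform on $S=[0,1)$ and $f_0\equiv1/2$. A class is a finite list starting with $f_0$, and a refit returns the first minimizer in the list.

Let $\nu$ be a law on $\{-1,0,1\}$, and let $\psi$ be a step function on $[0,1)$ with law $\nu$ under $P$. For a positive integer $K$, a *random $\nu$-function with $K$ cells* is
$$V(x):=\psi\big((Kx+U_{\lfloor Kx\rfloor})\bmod1\big),$$
where $U_0,\ldots,U_{K-1}$ are independent and uniform on $[0,1)$. Every realization of $V$ has law $\nu$ under $P$. The $X_i$ fall in distinct cells $[k/K,(k+1)/K)$ with probability at least $1-n^2/K$. Given such a sample, the vector $V(X):=(V(X_i))_{i\le n}$ has law $\nu^n$.

Fix $0<a\le1/2$. Suppose that a rule, run on $\mathcal F$, uses the weights $w^1,\ldots,w^M$. Define the random sets
$$H_j:=\Big\{v\in\{-1,0,1\}^n:\ \sum_iw^j_i\big(\tfrac12+av_i\big)\ge\min_{f\in\mathcal F}\sum_iw_i^jf(X_i)\Big\},\qquad H:=\bigcap_{j=1}^MH_j .$$
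For nonnegative weights the sets $H_j$ are increasing. Harris's inequality [7] then gives, for every $\nu$,
$$\nu^n(H)\ge\prod_j\nu^n(H_j).\tag{3}$$

LEMMA 4. *Let $\nu$ have mean $-\mu<0$. A rule that is valid at level $t$, possibly with weights of both signs, satisfies on $\mathcal F$*
$$\mathbf E\big[1\{\hat B<a\mu\}\,\nu^n(H)\big]\le e^{-t}.$$

PROOF. Append $f^\dagger:=\frac12+aV$ to the list, where $V$ is an independent random $\nu$-function with $K$ cells. For every realization of $V$, the excess risk of $f_0$ in the enlarged class is at least $a\mu$. So the output $\hat B^\dagger$ on that class satisfies $\mathbf P(\hat B^\dagger<a\mu)\le e^{-t}$.

Run the rule on both classes with the same sample and the same randomization. If $V(X)\in H$, then by induction on $j$ the two runs use the same weights and receive the same answers. In that case $\hat B^\dagger=\hat B$. Hence
$$e^{-t}\ge\mathbf P\big(\hat B<a\mu,\ V(X)\in H\big)\ge\mathbf E\big[1\{\hat B<a\mu\}\nu^n(H)\big]-n^2/K .$$
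Now let $K\to\infty$. □

With too few refits, even a model with one element cannot be given a fast bound.

LEMMA 5. *Suppose that $\varepsilon:=\sqrt t-\sqrt{M\log2}>0$ and $n\ge t$. On $\mathcal F=\{f_0\}$, every rule with $M$ refits that is valid at level $t$ satisfies*
$$\mathbf P\Big(\hat B\ge\frac{\varepsilon}{4\sqrt n}\Big)\ge1-e^{-3\varepsilon\sqrt t/4}.$$

PROOF. Take $a=1/2$, $\mu=\varepsilon/(2\sqrt n)\le1/2$ and $\nu(\pm1)=(1\mp\mu)/2$. Let $\pi$ be the uniform law on $\{-1,1\}^n$, and put $\tau:=M\log2$. Here $H_j=\{v:\langle w^j,v\rangle\ge0\}$, so symmetry and (3) give $\pi(H)\ge e^{-\tau}$.

By Jensen's inequality,
$$\mathbf E_\pi\Big[\sum_iv_i\,\Big|\,H\Big]\le\inf_{\theta>0}\frac{\tau+n\theta^2/2}\theta=\sqrt{2n\tau}.$$
We have $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$. A second application of Jensen's inequality gives
$$\nu^n(H)=\pi(H)\,\mathbf E_\pi\Big[\prod_i(1-\mu v_i)\,\Big|\,H\Big]\ge e^{-\tau-\mu\sqrt{2n\tau}-n\mu^2}\ge e^{-(\sqrt\tau+\mu\sqrt n)^2}.$$
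Finally, $(\sqrt\tau+\mu\sqrt n)^2=(\sqrt t-\varepsilon/2)^2\le t-3\varepsilon\sqrt t/4$. The result follows from Lemma 4. □

With more refits, $f^\dagger$ will be found unless other functions beat it. The next lemma shows that a function of much smaller variance has a chance of doing so, for any choice of weights. For $0<\mu\le p\le1/8$, let
$$\nu_p(-1):=p,\qquad\nu_p(1):=p+\mu,\qquad\nu_p(0):=1-2p-\mu .$$
The mean of $\nu_p$ is $\mu$ for every $p$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence. The first step of the proof is a standard device from large deviations; see [5].

LEMMA 6. *Let $0<\mu\le p\le q\le1/8$. For all $w\in\mathbb R^n$ and $x\in\mathbb R$, the set $A=\{v:\langle w,v\rangle\ge x\}$ satisfies*
$$\nu_p^n(A)\ge p^{23}\,\nu_q^n(A)^{48q/p}.$$

PROOF. We may assume that $\Lambda:=-\log\nu_q^n(A)$ is finite. After reflecting the coordinates with $w_i<0$, we may also assume $w\ge0$. Denote the resulting laws of coordinate $i$ by $\nu_{p,i}$ and $\nu_{q,i}$, and keep the notation $\nu_p^n$, $\nu_q^n$ for their products. The two laws have a common mean $\mu_i=\pm\mu$, and
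$$\nu_{p,i}(1)\ge p,\qquad\nu_{p,i}(0)\ge1-3p,\qquad\nu_{q,i}(\{-1,1\})\le3q .$$

Condition $\nu_q^n$ on $A$. Let $\pi_i$ be the marginals of the conditional law, let $\bar v_i$ be their means, and put $\Lambda_i:=\mathrm{KL}(\pi_i\|\nu_{q,i})$. Then $\langle w,\bar v\rangle\ge x$. Since the divergence from a product measure is superadditive, $\sum_i\Lambda_i\le\Lambda$.

For $\theta\ge0$, the variational formula for the divergence gives
$$\theta\bar v_i\le\Lambda_i+\log\int e^{\theta v}\,d\nu_{q,i}(v)\le\Lambda_i+\theta\mu_i+3q(e^\theta-1-\theta).$$
Put $u_i:=(\bar v_i-\mu_i)_+$, and take $\theta=\log(1+y)$ with $y=u_i/(3q)$. As $(1+y)\log(1+y)-y\ge\frac y2\log(1+y)$, we obtain $\Lambda_i\ge\frac{u_i}2\log(1+\frac{u_i}{3q})$. By concavity of the logarithm,
$$u_i\log\Big(1+\frac{u_i}p\Big)\le\frac{3q}p\,u_i\log\Big(1+\frac{u_i}{3q}\Big)\le\frac{6q}p\Lambda_i .\tag{4}$$

We now construct a product measure $Q$ with $Q(A)\ge1/2$. Let $I_1:=\{i:u_i>1/2\}$. Let $I_2$ consist of the 11 indices outside $I_1$ with the largest weights, or of all indices outside $I_1$ if there are fewer. Let $I_3$ contain the rest. For $i\in I_1\cup I_2$, let $Q_i$ be the point mass at 1. For $i\in I_3$, obtain $Q_i$ from $\nu_{p,i}$ by moving mass $u_i$ from 0 to 1. Every $Q_i$ has mean at least $\bar v_i$.

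If $I_3$ is empty, then $Q(A)=1$. Otherwise, let $w_*:=\max_{i\in I_3}w_i$. For $i\in I_2$ we have $w_i\ge w_*$ and $\bar v_i\le5/8$, so
$$\mathbf E_Q\langle w,v\rangle\ge\langle w,\bar v\rangle+11\cdot\tfrac38w_*\ge x+4w_* .$$
Under $Q$, the centered summands of $\langle w,v\rangle$ are bounded by $2w_*$. Lemma 1 gives $Q(A)\ge1/2$.

It remains to bound $\mathrm{KL}(Q_i\|\nu_{p,i})$. For $i\in I_1\cup I_2$ it is at most $\log(1/p)$. For $i\in I_1$, moreover,
$$\log(1/p)\le2\log(1+u_i/p)\le4u_i\log(1+u_i/p).$$
For $i\in I_3$ it is at most the symmetrized divergence
$$u_i\log\frac{\nu_{p,i}(1)+u_i}{\nu_{p,i}(1)}+u_i\log\frac{\nu_{p,i}(0)}{\nu_{p,i}(0)-u_i}\le2u_i\log\Big(1+\frac{u_i}p\Big),$$
where we used $\nu_{p,i}(0)-u_i\ge\frac12-3p\ge p$. By (4), therefore,
$$\mathrm{KL}(Q\|\nu_p^n)\le24(q/p)\Lambda+11\log(1/p).$$
The data processing inequality gives $Q(A)\log(1/\nu_p^n(A))\le\mathrm{KL}(Q\|\nu_p^n)+\log2$. The result follows, as $Q(A)\ge1/2$ and $2\log2\le\log(1/p)$. □

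LEMMA 7. *Let $t\ge2$, $M\ge t/\log2$ and $L=\log(16M/t)$. Suppose that $d\ge200\log(8M)$ and $n\ge t(d/L)^{2\kappa}$. For every rule with $M$ refits that is valid at level $t$, there is a class satisfying Condition C, with $f_0=\bar f$, on which*
$$\mathbf P\Big(\hat B\ge\frac1{2400}\Big(\frac{dt}{nL}\Big)^\rho\Big)\ge\frac12 .$$
*The functions in this class take their values in a common three-point set, which is $\{0,\frac12,1\}$ if $d\ge100\log(3n)$. Validity is needed only for classes with values in that set.*

*For rules with weights of both signs, the same holds for all $M\ge1$, with $L=\log(8M)$.*

PROOF. In both cases, $2\le L\le d/200$. Define
$$r:=\frac{dt}{nL},\qquad s:=\Big(\frac r{1200}\Big)^{1/(2\kappa-1)},\qquad p:=\max\Big\{\frac{4s}3,\,e^{-d/100}\Big\},$$
$$q:=\frac{pd}{200L},\qquad a:=\sqrt{\frac s{3p}},\qquad\mu:=\frac{s^\kappa}{2a}.$$
The condition on $n$ gives $s\le L/d$. Also, $e^{-d/100}\le100/(ed)\le25L/d$. So $p\le25L/d$, and therefore $p\le q\le1/8$. Furthermore, $a\le1/2$, $\mu\le s/(2a)=3ap/2\le p$, and
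$$\frac{2n\mu^2}q=300\,\frac{nL}d\,s^{2\kappa-1}=\frac t4 .\tag{5}$$
Since $s\ge r/1200\ge1/(3n)$, we have $a=1/2$ whenever $d\ge100\log(3n)$.

Let $N:=\lfloor e^d\rfloor-1$, and let $V_1,\ldots,V_N$ be independent random $\nu_p$-functions with $20n^2$ cells. Take $\mathcal F=(f_0,\ldots,f_N)$, where $f_k:=\frac12+aV_k$ for $k\ge1$. For every realization and every $k\ge1$,
$$P(f_k-f_0)=a\mu=s^\kappa/2,\qquad\sigma^2(f_k-f_0)\le3a^2p=s .$$
Thus $f_0=\bar f$, and Condition C holds.

For $w\in\mathbb R^n$, let $x(w)$ be the smallest $x$ with $\nu_q^n(\langle w,v\rangle\le x)\ge e^{-L}$. Put $A(w):=\{v:\langle w,v\rangle\le x(w)\}$. By Lemma 6,
$$\nu_p^n(A(w))\ge p^{23}e^{-48Lq/p}\ge e^{-0.23d-0.24d}\ge e^{-d/2}.$$
Let $E$ be the event that each of $A(w^1),\ldots,A(w^M)$ contains one of the vectors $V_k(X)$.

The weights are chosen adaptively, so we bound $\mathbf P(E^c)$ by a union bound over the possible answers. Condition on the rule's randomization and on a sample lying in distinct cells. Fix $j\le M$ and indices $k_1,\ldots,k_{j-1}$. Let $w$ be the vector that the rule would choose after the answers $f_{k_1},\ldots,f_{k_{j-1}}$, with $w=0$ where this is undefined. This vector is independent of the remaining functions, of which there are at least $N-M$. So the probability that $A(w)$ contains none of their vectors is at most $\exp(-(N-M)e^{-d/2})$.

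There are at most $Me^{d(M-1)}\le e^{dM}$ choices of $j$ and the indices. Since $M\le e^{d/200}$ and $d\ge400$, we have $(N-M)e^{-d/2}\ge2dM$. Hence
$$\mathbf P(E^c)\le\frac1{20}+e^{-dM}\le\frac1{10}.$$
We now fix a realization of $V_1,\ldots,V_N$ for which $\mathbf P(E^c)\le1/10$.

On $E$, every $v\notin H_j$ satisfies $\langle w^j,v\rangle<x(w^j)$. Thus $\nu_q^n(H_j)\ge1-e^{-L}$. For nonnegative weights, (3) gives
$$\nu_q^n(H)\ge(1-e^{-L})^M\ge\exp(-2Me^{-L})=e^{-t/8}.$$
For weights of both signs and $L=\log(8M)$, the union bound gives $\nu_q^n(H)\ge7/8\ge e^{-t/8}$.

Let $\nu$ be the reflection of $\nu_q$, so that $\nu$ has mean $-\mu$. Then $\sum_v\nu_q(v)^2/\nu(v)\le1+2\mu^2/q$. By the Cauchy–Schwarz inequality and (5), we have on $E$
$$\nu^n(H)\ge\nu_q^n(H)^2e^{-2n\mu^2/q}\ge e^{-t/2}.$$
Lemma 4 now yields $\mathbf P(\{\hat B<a\mu\}\cap E)\le e^{-t/2}\le e^{-1}$. So $\mathbf P(\hat B<a\mu)\le e^{-1}+1/10<1/2$. Finally, $a\mu=\frac12(r/1200)^\rho\ge r^\rho/2400$. □

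PROOF OF THEOREM 1. Part (i) follows from Lemma 5, and the lower bound in (ii) from Lemma 7.

For the upper bound we use the rule (2). Put $r=dt/(nL)$. The assumptions give $r\le1$, $T\le2t$ and $n\ge10T$. Moreover,
$$L\le\log(32M/T)\le7\big(1+\lfloor\log_{32}(M/T)\rfloor\big),\qquad L\le t+\log8\le3T .$$
So $h\ge L/7$, and $h\ell\ge nL/(280t)$. It follows that $(d+\log M)/(h\ell)\le282r$ and $4/\ell\le160t/n\le r\le r^\rho$. Lemma 3 gives $\mathbf E\hat B\le2\mathcal E(f_0)+4000r^\rho$. □

The proof of Lemma 7 shows somewhat more. First, it does not help to know the margin exponent without its constant. In the enlarged class, every $f\neq f^\dagger$ has excess risk at least $s^\kappa/2$, and $\sigma^2(f-f^\dagger)\le12a^2q=sd/(50L)$. So that class also has margin exponent $\kappa$, with the constant $\frac12(50L/d)^\kappa$, which does not depend on $n$.

Second, the lower bound is not caused by holding out data. Every member of $\mathcal F$ has excess risk at least $a\mu$ in the enlarged class. The proof therefore also applies to a rule that assesses one of its own $M$ refits, such as the empirical risk minimizer on the whole sample.

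The lower bounds concern reweighting only. They say nothing about procedures that alter the responses or optimize other criteria over $\mathcal F$.

**4. The case of zero–one loss.** The obstacle in Section 3 is that refits optimize linear functions of $f$, whereas the variance is quadratic. If $f_0$ and $f$ take only the values 0 and 1, then
$$(f_0-f)^2=(2f_0-1)(f_0-f),$$
which is affine in $f$. A related reduction to weighted classification is used in [2] to compute local Rademacher complexities.

For $0<\eta\le1$, refit with weight $1+\eta$ on the observations that $f_0$ misclassifies, and weight $1-\eta$ on the others. By the identity above, this single refit computes
$$\hat G(\eta):=\max_{f\in\mathcal F}P_n\big[(f_0-f)+\eta(f_0-f)^2\big].$$
Define
$$c(\eta):=\frac{5t}{\eta n},\qquad\hat B(\eta):=\hat G(\eta)+c(\eta).$$

THEOREM 2. *Let all $f\in\mathcal F$ take their values in $\{0,1\}$, and let $t\ge2$ and $n\ge4$.*

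(i) *With probability at least $1-e^{-t}$, we have $\mathcal E(f_0)\le\hat B(\eta)$ for all $0<\eta\le1$.*

(ii) *Suppose Condition C and $d+t\le n$. For some $\eta_*$ depending only on $n$, $t$, $d$ and $\kappa$,*
$$\mathbf E\hat B(\eta_*)\le2\mathcal E(f_0)+134\Big(\frac{d+t}n\Big)^\rho .$$

(iii) *With at most $2+\log_2\log_2n$ refits, and without knowing $d$ or $\kappa$, one can compute a number $\hat B$ with $\inf_\eta\hat B(\eta)\le\hat B\le4\inf_\eta\hat B(\eta)$.*

PROOF. For (i), we use the usual empirical Bernstein argument [1]. Let $g:=f_0-\bar f$ and $x:=t+\log2\le1.35t$. By Bernstein's inequality and the binomial lower tail bound, with probability at least $1-2e^{-x}=1-e^{-t}$,
$$Pg\le P_ng+\sqrt{\frac{2xPg^2}n}+\frac{2x}{3n},\qquad Pg^2\le P_ng^2+\sqrt{\frac{2xPg^2}n}.$$
The second inequality implies $\sqrt{Pg^2}\le\sqrt{P_ng^2}+\sqrt{2x/n}$. So for all $0<\eta\le1$,
$$Pg\le P_ng+\sqrt{\frac{2xP_ng^2}n}+\frac{8x}{3n}\le P_n(g+\eta g^2)+\frac{19x}{6\eta n}\le\hat B(\eta).$$

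For (ii), apply Lemma 2 with $M=1$, $m=n$, $D=d+t$ and $\eta_*=\lambda/2$. Then $\mathbf E\hat G(\eta_*)\le2\mathcal E(f_0)+14z$ and $c(\eta_*)\le120z$.

For (iii), consider the grid $\{2^{-k}:0\le k\le\lceil\log_2n\rceil\}$. The function $\hat G$ is nonnegative and nondecreasing, and $c$ is decreasing. At the smallest grid point, $\hat G\le2\le c$. Bisection therefore finds the largest grid point $\hat\eta$ with $\hat G(\hat\eta)\le c(\hat\eta)$, within the stated number of refits. Put $\hat B:=2c(\hat\eta)$, so that $\hat B\ge\hat B(\hat\eta)$.

Let $0<\eta\le1$. If $\eta\le2\hat\eta$, then $\hat B\le4c(\eta)$. Otherwise $2\hat\eta$ is a grid point, and
$$\hat B=4c(2\hat\eta)<4\hat G(2\hat\eta)\le4\hat G(\eta).$$
In both cases $\hat B\le4\hat B(\eta)$. □

In classification, then, the data-splitting bound of [18] for the excess risk can be freed from the margin condition by giving more weight to the errors of the classifier being assessed. One refit is valid at any level $t\ge2$, and a poor choice of $\eta$ affects only the size of the bound. By Lemma 7, nothing comparable is possible in general once the loss may also take the value $1/2$.
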